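# A FIVE-THIRDS LAW FOR THE EFFECT OF NORMS ON SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalization error of a support vector machine (SVM) has been observed to depend only weakly on the norm that measures the margin. We determine this dependence, with exact constants, for $N$ Gaussian examples in dimension $M$. For a random true parameter, the $L_p$ and $L_2$ estimators each have an error of order $M/N$. The angle between them is of order $(M/N)^{5/3}$ for $M\ll N\le M^{5/2}/\log^{10}M$, and in a narrower range their errors differ by order $(M/N)^3$. These laws hold for $1<p\le\infty$ and follow from theorems on general norms.

## 1. INTRODUCTION

An SVM separates examples by the hyperplane farthest from them, so it needs a norm in which to measure distance. The $p$-norm leads to a quadratic program for $p=2$ and to a linear program for $p=1,\infty$ [1, 2]. Training by steepest descent also selects a norm implicitly [3].

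Simulations in [1] suggested that $p$ hardly affects the generalization error. Ikeda and Murata [4] studied this geometrically. They showed that the estimators $w_2$ and $w_p$ agree when both nearest points of the convex hull of the examples lie inside one facet, and that their angle $\eta$ always satisfies $\cos\eta\ge M^{-|1/2-1/p|}$. This bound does not improve with the number of examples, and they left the generalization ability open.

Much is known about a single estimator with Gaussian inputs. The replica method gives the learning curve $0.50M/N$ for $p=2$ [5]. For fixed $N/M$, the error is rigorously characterized by systems of equations [6–8], and there are rates for sparse parameters when $M\gg N$ [9]. Pairs of regression estimators have been analyzed for fixed $N/M$ by a conditional Gordon inequality [10]. These results do not resolve the vanishing angle between two SVMs. The theory of exact regularization [11, 12] tells when a perturbation leaves the solution of a linear program unchanged, but not how far the solution moves otherwise.

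In this paper, we determine both the angle and the difference of the errors $\mathcal E$. Let the true parameter be uniform on the sphere, fix $1<p\le\infty$, and put
$$\tau_p^2=\frac{E|G|^{2q-2}}{(E|G|^q)^2}-1,\qquad \frac1p+\frac1q=1,$$
where $G$ is standard normal. We prove that, in probability,
$$\eta=\bigl(2.136\ldots\,\tau_p^{2/3}+o(1)\bigr)(M/N)^{5/3}\quad\text{for } M\ll N\le M^{5/2}/\log^{10}M,\tag{1}$$
$$\mathcal E(w_p)-\mathcal E(w_2)=\bigl(0.4486\ldots\,\tau_p^2+o(1)\bigr)(M/N)^3\quad\text{for } M\ll N\le M^{1+c},\tag{2}$$
where $c=1/(5\max(2,q))$. Theorem 1 extends (1) to pairs of general norms and to fixed parameters, including sparse ones. Theorem 2 extends (2) to general norms.

The exponent in (1) has a simple explanation. A relative displacement $\beta$ of the estimator releases about $M\beta$ support vectors. Each has a multiplier of order $\beta/M$ and acquires a slack of order $\beta$, so the relative loss of margin is $\beta^3$. Changing the norm offers a gain of order $(M/N)^2$. The cubic cost resembles the exponent proposed in [13] for random matchings, and it agrees with the marginal stability of random linear programs found by the replica method in [14].

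To prove it, we compute the law of the optimal facet by integral geometry, in the tradition of [15], and then use Gaussian comparison [16, 17]. A direct comparison cannot detect displacements below $M^{-1/2}$. We overcome this by eliminating exactly all support vectors except those with the smallest multipliers.

Throughout, the inputs $\boldsymbol x^{(n)}$, $n=1,\dots,N$, are independent standard Gaussian vectors in $\mathbb R^M$. The true parameter $w^*$ is a unit vector independent of them, and the examples are $f^{(n)}=\mathrm{sgn}(w^*\cdot\boldsymbol x^{(n)})\,\boldsymbol x^{(n)}$. The error $\mathcal E(w)$ is the angle between $w$ and $w^*$ divided by $\pi$. We let $M\to\infty$ and $N/M\to\infty$, with $N$ at most a fixed power of $M$. The Euclidean norm is $|\cdot|$, and $O_P,o_P$ denote orders in probability. An event is *negligible* if its probability is smaller than every power of $1/M$.

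## 2. SVM WITH AN ARBITRARY NORM

Given a norm $\|\cdot\|$ on parameters, the hard-margin estimator $\hat w$ is any maximizer of $\min_n w\cdot f^{(n)}/\|w\|$. The estimator $w_p$ corresponds to the $q$-norm.

### 2.1. Coordinates and Constants

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $I_i(\lambda)=E(\lambda+G)_+^i$. The function $(1-\lambda^2)\phi(\lambda)-\lambda^3\Phi(\lambda)$ has derivative $-3\lambda I_1(\lambda)$ and a unique positive zero $a=0.6388\ldots$. Put
$$\omega=\frac{a^2}{\phi(a)}=1.2545\ldots,\qquad \theta=\omega\sqrt{\frac\pi2}\,\frac MN,\qquad K=\frac{3a\sqrt{\pi/2}}{4(1-a^2)}=1.0145\ldots.$$
Thus $\theta/\pi\approx0.5005M/N$. From $I_1=\lambda\Phi+\phi$, $I_2=(1+\lambda^2)\Phi+\lambda\phi$ and $I_3=\lambda I_2+2I_1$, we obtain
$$\omega I_1(a)=1,\quad \omega I_2(a)=\frac1a,\quad \omega I_3(a)=3,\quad \omega\Phi(a)=\frac{1-a^2}{a}.\tag{3}$$

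Identify $w^{*\perp}$ with $\mathbb R^m$, where $m=M-1$, and write
$$f^{(n)}=\theta s_nw^*+z_n,\qquad w=w^*+\theta u.$$
The matrix $Z$ with rows $z_n$ is standard Gaussian and independent of $s$. The density of $s_n$, multiplied by $N$, is $\omega M\exp(-\theta^2s^2/2)$ on $s>0$. In these coordinates, the SVM maximizes $\mu(u)/\psi(u)$, where
$$\mu(u)=\min_n(s_n+z_n\cdot u),\qquad \psi(u)=\|w^*+\theta u\|.$$

### 2.2. Location of the Estimator

We use Gaussian comparison in the following form.

**Lemma 1** *Let the matrix $Y$ and the vectors $G,H$ have independent standard normal entries, and let $\mathcal C$ be a closed set of pairs $(y,v)$. Let $\pi_1$ be the probability that some pair in $\mathcal C$ satisfies $Yy=v$. Let $\pi_2$ be the probability that some pair satisfies*
$$\bigl|\,|y|G-v\,\bigr|\le H\cdot y.\tag{4}$$
*Then $\pi_1\le2\pi_2$. If $\mathcal C$ is convex, then also $1-\pi_1\le2(1-\pi_2)$.*

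This is the Gaussian min-max theorem [16], [17, Theorem 3] applied to $\min_{\mathcal C}\max_{|z|\le1}z\cdot(Yy-v)$. To include the variable $v$, use $(y,\epsilon v)$ as the Gaussian index and let $\epsilon\to0$. Unbounded sets follow by exhaustion.

**Lemma 2** *With probability tending to one, every $w\ne0$ with $\min_nw\cdot f^{(n)}\ge0$ is a positive multiple of some $w^*+\theta u$ with $|u|<4$. Moreover, $\max\mu=a+o_P(1)$, and $\mu(u)\ge a-o_P(1)$ implies $|u|=1+o_P(1)$.*

**Proof** The inequality $\mu(u)\ge\gamma$ means that $Zu=v$ for some $v\ge\gamma\mathbf1-s$. After minimization over $v$, (4) becomes $|(\gamma\mathbf1-s-|u|G)_+|\le H\cdot u$. Define
$$\Lambda(\gamma,\rho)=\frac NM E(\gamma-s_1-\rho G_1)_+^2,\qquad \hat H=H/|H|.$$
Bernstein's inequality and a polynomial-size net show that, uniformly for bounded $\gamma$ and $u$, this condition reads
$$\hat H\cdot u\ge0,\qquad \Lambda(\gamma,|u|)\le(\hat H\cdot u)^2\pm C\log M/\sqrt M.\tag{5}$$
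Here the plus sign gives a necessary condition and the minus sign a sufficient one, outside a negligible event.

As $\theta\to0$, $\Lambda$ converges locally uniformly to $\Lambda_0(\gamma,\rho)=\frac\omega3E(\gamma+\rho G)_+^3$. All derivatives also converge where $\rho>0$. For $\lambda=\gamma/\rho\ge0$, the inequality $\Lambda_0\le\rho^2$ is equivalent to $\rho\le3/(\omega I_3(\lambda))$. It forces $\rho<4$ and $\gamma\le3\lambda/(\omega I_3(\lambda))$. The derivative of the last expression has the sign of $(1-\lambda^2)\phi-\lambda^3\Phi$. Hence $\gamma\le a$, with equality only at $\rho=1$.

Lemma 1 now excludes $\mu(u)\ge0$ on $|u|=4$. It also gives the upper bound on $\mu$ and the location of near-maximizers. Its convex part, tested at $u=\hat H$, gives the lower bound on $\max\mu$. Finally, the consistent parameters form a convex cone that contains $w^*$ and not $-w^*$, and whose section by $w\cdot w^*=1$ is bounded. This proves the first claim. $\square$

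## 3. SUPPORT VECTORS OF A LINEAR PROGRAM

Fix a deterministic scale $t$ satisfying
$$M^{-3/2}\log^{10}M\le t,\qquad t\to0,\tag{6}$$
and put
$$\beta=t^{2/3},\qquad k=M\beta,\qquad j=\min(M,\lceil k^{5/3}\rceil).$$
Then $Mt^2=k\beta^2=o(k)$ and $\sqrt j\log M=o(k)$.

For a deterministic $b\in\mathbb R^m$ with $|b|=O(t)$, we maximize
$$\mu_b(u)=\mu(u)-a\,b\cdot u.$$
This is a linear program with matrix $\tilde Z=Z-a\mathbf1b^\top$. By Lemma 2 and concavity, it has a solution $u_b$ with probability tending to one. Write
$$u_b=\rho e,\quad |e|=1,\quad \gamma=\mu(u_b),\quad \zeta=Ze,\quad \tilde\zeta=\tilde Ze,\quad r=s+\rho\zeta-\gamma\mathbf1\ge0.$$
Lemma 2 gives $(\gamma,\rho)\to(a,1)$ in probability. By general position, the solution is almost surely unique, and its set of support vectors $S=\{n:r_n=0\}$ has $M$ elements. The multiplier vector $\alpha$ is positive exactly on $S$, sums to one, and satisfies $\tilde Z^\top\alpha=0$.

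Let $A$ be the positive multiple of $\alpha$ whose squared length is an independent $\chi^2_M$ variable. Define
$$\xi=\rho A-r,\qquad \chi=\zeta-A,\qquad \mathcal D=(\gamma,\rho,e,\xi,\zeta).$$
Then $\xi=\gamma\mathbf1-s-\rho\chi$, $S=\{n:\xi_n>0\}$ and $A=\xi_+/\rho$. Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto $\alpha^\perp$.

### 3.1. Law of the Solution

**Lemma 3** *(i) Given $\mathcal D$, the restriction of $\tilde Z$ to $e^\perp$ has a density with respect to the law of the restriction of $\Pi(Z^\circ-a\mathbf1b^\top)$, where $Z^\circ$ is a new standard Gaussian matrix. The second moment of this density is $O(M^2)$.*

*(ii) Let $\mathbb P_0$ be the law under which $s$ has its original distribution and $\chi$ is an independent standard Gaussian vector. The law of $(\gamma,\rho,e,s,\chi)$ is at most*
$$4\rho^{-2}|A|_1|\tilde\zeta_S|^2\exp\bigl(a|b\cdot e||A|_1\bigr)\,\delta(A\cdot\tilde\zeta)\,d\gamma\,d\rho\,de\,\mathbb P_0(ds,d\chi).\tag{7}$$
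*Here $de$ is the uniform probability on the sphere and $\delta$ is the Dirac measure.*

**Proof** Fix $S$, and replace $s_S$ by $(\gamma,u)$ through $s_S=\gamma\mathbf1-Z_Su$. The Jacobian is
$$|\det(\mathbf1,\tilde Z_S)|=(|A|_1/|A|)\,\mathrm{vol},$$
where $\mathrm{vol}$ is the $m$-dimensional volume spanned by the columns of $\tilde Z_S$. By duality, $(u,S)$ is optimal exactly when the normal $A$ to these columns is positive and $r>0$ off $S$. These conditions involve only $\mathcal D$.

We use the Gaussian form of the linear Blaschke–Petkantschin formula [18, Theorem 7.2.1]. It says that the normal line of a standard Gaussian $M\times m$ matrix is uniform. Given this line, the columns have the law of independent standard Gaussian vectors in $A^\perp$, reweighted by $\mathrm{vol}/E\,\mathrm{vol}$. Here $E\,\mathrm{vol}=2^{m/2}\Gamma(M/2)/\sqrt\pi$.

The two volume factors give $\mathrm{vol}^2=|\tilde\zeta_S|^2(\det W)^2$, where $W$ is the square block of $\tilde Z_S$ from $e^\perp$ to $\{A,\tilde\zeta_S\}^\perp$. On $e^\perp$, the shift $-a\mathbf1b^\top$ produces the mean $-a\Pi\mathbf1b^\top$ and a factor at most one that depends only on $\mathcal D$. So the density in (i) is $(\det W)^2/E(\det W)^2$.

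Under the reference law, $W$ is a Gaussian matrix of order $M-2$. Its mean has rank at most one and squared norm $o(M)$. Rotate the mean into the last column and apply Gram–Schmidt orthogonalization. This gives
$$(M-2)!\le E(\det W)^2\le2(M-2)!,\qquad E(\det W)^4\le CM^2((M-2)!)^2,$$
which proves (i).

For (ii), integrate out the restriction to $e^\perp$. Lebesgue measure on $A^\perp$ is $|A|\delta(A\cdot\tilde\zeta)\,d\tilde\zeta_S$. The Gaussian factors of $A$ and $\zeta_S$ combine to
$$(2\pi)^{-m/2}\exp(-A\cdot\zeta)\prod_{n\in S}\phi(\chi_n),\qquad A\cdot\zeta=a(b\cdot e)|A|_1.$$
Polar coordinates for $u$ contribute $\rho^{M-2}\,2\pi^{m/2}/\Gamma(m/2)$. The change from $(A_n,\zeta_n)$ to $(s_n,\chi_n)$ on $S$ contributes $\rho^{-M}$, and the sign of the normal contributes $2$. By the duplication formula for $\Gamma$, the product of all the constants is at most $4$. Summing over $S$ gives (7). $\square$

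### 3.2. Small Multipliers and Small Slacks

Let $\zeta^{(1)}=\zeta$, and let $\zeta^{(2)},\zeta^{(3)},G$ be new standard Gaussian vectors in $\mathbb R^N$. Put
$$\bar\zeta_n=1+\sum_{i=1}^3|\zeta_n^{(i)}|,\qquad \mathcal N=\{n:|\xi_n|\le\beta\bar\zeta_n\}.$$
In the next lemma and its applications, an $o(\cdot)$ estimate is asserted for each fixed relative accuracy.

**Lemma 4** *With probability tending to one, $\mathcal D$ is such that the following hold outside a conditionally negligible event.*

*(a) $M^{-1}\sum_S\xi_n=1/(2a)+o(1)$. The Gram matrix of $\xi_S,\zeta_S^{(1)},\zeta_S^{(2)},\zeta_S^{(3)}$, divided by $M$, is $\mathrm{diag}(1,a^2,1,1)+o(1)$.*

*(b) For fixed $R$, uniformly in $0\le\sigma\le R\beta$, each of*
$$\sum_S(\sigma G_n-\xi_n)_+^2,\qquad 2\sum_S\xi_n(\sigma G_n-\xi_n)_+,\qquad \sum_{S^c}(-\sigma G_n-r_n)_+^2$$
*equals $M\sigma^3/(4K)+o(Mt^2)$.*

*(c) $\sum_{\mathcal N}\bar\zeta_n^2=o(M)$.*

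*(d) Fewer than $j$ indices satisfy $0<\xi_n\le j/(2M)$.*

**Proof** First work under $\mathbb P_0$, with $(\gamma,\rho)\to(a,1)$ fixed. All the statistics are then sums of independent terms.

The pairs $(A_n,\zeta_n)$ with $n\in S$ have intensity asymptotic to $\omega M\phi(\zeta-A)$ on $A>0$, $\zeta<a$. The moments of $A$, $A^2$, $A\zeta$ and $\zeta^2$, divided by $M$, are the integrals over $(-\infty,a)$ of $\omega I_1$, $\omega I_2$, $\omega\zeta I_1$ and $\omega\zeta^2\Phi$. By (3) and integration by parts, they equal $1/(2a)$, $1$, $0$ and $a^2$. This gives the means in (a).

The intensity of $\xi$ is at most $\omega M$, even given $\chi$. Near zero it is asymptotic to $\omega\Phi(a)M$. So each mean in (b) is asymptotic to
$$M\omega\Phi(a)\,\sigma^3E(G_1)_+^3/3=M\sigma^3/(4K).$$
The mean in (c) is $O(k)$, and the mean count in (d) is at most $\omega j/2<0.63j$.

The $i$th absolute moments of the terms sum to at most $C^ii!M$ in (a). They sum to at most $C^ii!k$ in (c), and also in (b) after division by $\beta^2$. Bernstein's inequality bounds each failure probability, including that of (d), by $\exp(-ck)$. Uniformity in (b) follows from monotonicity in $\sigma$.

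We now pass to the true law. With probability tending to one, $(\gamma,\rho)$ is within $o(1)$ of $(a,1)$, $|A|_1\le2M$, and $|\tilde\zeta|\le M^C$. Choose an index $I$ with probability $\alpha_I$. This replaces the prefactor $|A|_1$ in (7) by $A_I$.

Integration over $\zeta_I$ at fixed $A_I$ removes the factor $A_I\delta(A\cdot\tilde\zeta)$. Since $\zeta_I\le\gamma/\rho\le1$, row $I$ leaves at most $C\phi((A_I-1)_+)\,dA_I$. Also,
$$\int\exp(2aM|b\cdot e|)\,de\le2\exp(CMt^2).$$
The law of the other rows is therefore at most $M^C\exp(CMt^2)=\exp(o(k))$ times a mixture of the laws already treated. Their estimates still fail with probability at most $\exp(-ck)$, with a smaller $c$.

The same bound gives $A_I\le\sqrt k$ outside a negligible event. Moreover $|\zeta_I|=O_P(1)$, because $\alpha\cdot\zeta=o(1)$ and $\zeta_n\le1$ on $S$. Hence row $I$ affects none of the estimates. Markov's inequality gives the conditional statement. $\square$

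## 4. LOSS OF MARGIN NEAR THE SOLUTION

Define the nonnegative convex function
$$D_b(\Delta)=\bigl(\mu_b(u_b)-\mu_b(u_b+\Delta)\bigr)/a.$$
Let $F$ be a subspace of dimension at most three that contains $e$ and $b$ and is determined by $(u_b,\gamma)$. Write $\Delta=x+y$ with $x\in F$ and $y\perp F$, and put
$$X(x)^2=|x|^2-(1-a^2)(e\cdot x)^2,\qquad T(y)=\frac{|y|^3}{4K}.$$

### 4.1. The Cubic Relation

**Proposition 1** *(i) For fixed $R$, uniformly over $|x|\le Rt$, $|y|\le R\beta$ and $D=D_b(x+y)\le Rt^2$,*
$$X^2+(\sqrt T-\sqrt D)^2\le D+o_P(t^2).\tag{8}$$
*(ii) If $x$ is determined by $(u_b,\gamma)$ and $|x|=O(t)$, then $\min_yD_b(x+y)\le X^2+o_P(t^2)$.*

Thus the cheapest way to move by $x$ costs $X^2$, and it forces the much larger orthogonal displacement $|y|=(4KX^2)^{1/3}$.

**Proof** Condition on a $\mathcal D$ as in Lemma 4. By Lemma 3(i) and the Cauchy–Schwarz inequality, we may use the reference Gaussian matrix, provided that all exceptional events are negligible. In an orthonormal basis of $F$ beginning with $e$,
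$$\tilde Z\Delta=\Pi\Bigl(\sum_ix_i\zeta^{(i)}+Yy-a(b\cdot x)\mathbf1\Bigr),$$
where $Y$ is standard Gaussian.

The number $h=aD$ is the least one for which $\ell=r+h\mathbf1+\tilde Z\Delta$ is nonnegative, and $\alpha\cdot\ell=h$. Let $\kappa\xi_+$ be the component removed by $\Pi$. Then
$$Yy=\ell-r-c,\qquad c=\sum_ix_i\zeta^{(i)}+(h-a\,b\cdot x)\mathbf1-\kappa\xi_+.\tag{9}$$
The operator norm of $Y_S$ is $O(\sqrt M)$, so $\kappa=O(\beta)$. Lemma 4(a) gives
$$|c_S|^2\ge MX^2-o(Mt^2),\tag{10}$$
with equality up to $o(Mt^2)$ when $\kappa=0$. Lemma 4(c) and the definition of $\mathcal N$ give
$$|c_{\mathcal N}|^2=o(Mt^2),\qquad |c_n|=o(|\xi_n|)\ \text{ uniformly for }n\notin\mathcal N.\tag{11}$$
By (11), the triangle inequality and homogeneity, Lemma 4(b) implies that for each fixed $\lambda>0$,
$$\begin{aligned}\sum_S(|y|G_n+c_n-\lambda\xi_n)_+^2&=MT/\lambda+o(Mt^2),\\ \sum_{S^c}(-|y|G_n-c_n-r_n)_+^2&=MT+o(Mt^2).\end{aligned}\tag{12}$$

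*Elimination of the large multipliers.* Let $S_0$ index the $j$ smallest entries of $\xi_S$, and let $S_1=S\setminus S_0$. Let $Y_1$ be the block of $Y$ with rows in $S_1$, and let $Y_1^+$ be its pseudoinverse. If $S_1$ is empty, all terms involving it vanish. We shall apply Lemma 1 only to the rows outside $S_1$, conditionally on $Y_1$ and the $\zeta^{(i)}$.

The kernel of $Y_1$ has dimension $j-O(1)$. For fixed $z$, the variable $|z|^2/|Y_1^+z|^2$ is chi-squared with $j-O(1)$ degrees of freedom. Let $H_0$ be the projection of $H$ onto the kernel. Outside a negligible event,
$$\begin{gathered}\sqrt j\,|Y_1^+z|=(1+o(1))|z|,\qquad |H\cdot Y_1^+z|\le|z|\log M/\sqrt j,\\ |H_0|^2,\ |G_{S_0}|^2=j+O(\sqrt j\log M),\qquad |G_{S_0}\cdot c_{S_0}|\le|c_{S_0}|\log M.\end{gathered}\tag{13}$$
These estimates hold simultaneously for all coordinate vectors $z$, for all $c$, and for $z=c_{S_1}$, because $c$ lies in a fixed space of dimension at most five.

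*Proof of (i).* Consider any $x,y,h=aD$ in the stated ranges, $\kappa=O(\beta)$ and $\ell\ge0$ such that $\alpha\cdot\ell=h$ and (9) holds on $S_1$. Then
$$y=y_0+Y_1^+(\ell-c)_{S_1},\qquad y_0\in\ker Y_1.$$
By Lemma 4(a,d),
$$|\ell_{S_1}|_1\le(2M/j)\,\xi_+\cdot\ell=O(\beta k^{1/3})=o(\sqrt M\,t)$$
whenever $S_1$ is nonempty. Pythagoras' theorem and (13) give
$$j|y_0|^2\le j|y|^2-(1-o(1))|c_{S_1}|^2+o(Mt^2).$$
In particular $|c_{S_1}|=O(\sqrt j\,\beta)$, so $H\cdot(y-y_0)=O(\beta\log M)$. Since $\beta^2\sqrt j\log M=o(Mt^2)$,
$$(H\cdot y)^2\le j|y|^2-(1-o(1))|c_{S_1}|^2+o(Mt^2).\tag{14}$$

Put $P=|y|G+c+r$. The squared left side of (4) is the sum of $(P_n-\ell_n)^2$ over $n\notin S_1$. By (12), the indices outside $S$ contribute at least $MT-o(Mt^2)$. On $S_0$ we use
$$(P_n-\ell_n)^2+2\lambda\xi_n\ell_n\ge P_n^2-(P_n-\lambda\xi_n)_+^2,$$
together with $2\xi_+\cdot\ell=(1+o(1))MD$. By (12) and (13), these indices contribute at least
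$$j|y|^2+(1-o(1))|c_{S_0}|^2-MT/\lambda-\lambda MD-o(Mt^2).$$
Comparing with (14) and using (10), we find that (4) implies
$$X^2+T\le T/\lambda+\lambda D+o(t^2).\tag{15}$$

Apply Lemma 1 to the closed set of pairs $(y,(\ell-r-c)_{S_1^c})$ arising from parameters that violate (15) by at least $\epsilon t^2$. It follows that all solutions of (9) satisfy (15), outside a negligible event. Minimizing over increasingly fine finite grids of $\lambda$ gives $X^2+T\le2\sqrt{TD}+o(t^2)$, which is (8).

*Proof of (ii).* Fix $\epsilon>0$, and take $\kappa=0$ and $h=a(X^2+2\epsilon t^2)$. It suffices to solve (9) subject to the convex constraints
$$\ell\ge0,\qquad \ell_{S_1}=0,\qquad \alpha\cdot\ell\le h.$$
Indeed, any such solution satisfies
$$r+h\mathbf1+\tilde Z\Delta=\ell+(h-\alpha\cdot\ell)\alpha/|\alpha|^2\ge0.$$
By Lemma 1, we need only satisfy (9) on $S_1$ and (4) on the other rows.

Take $y=y_0-Y_1^+c_{S_1}$, where $y_0$ is a positive multiple of $H_0$ chosen so that $T=X^2+\epsilon t^2$. This is possible because $|Y_1^+c_{S_1}|=o(\beta)$. Then $H\cdot y>0$ and
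$$(H\cdot y)^2=j|y|^2-|c_{S_1}|^2+o(Mt^2).$$
Set $\ell_n=(|y|G_n-\xi_n)_+$ on $S$ and $\ell_n=(P_n)_+$ off $S$. Then $\ell_{S_1}=0$ outside a negligible event, because $\xi_n\ge\beta k^{2/3}/2$ there. By Lemma 4(a,b), $\alpha\cdot\ell=aT+o(t^2)\le h$. By (11), $c_S\cdot\ell_S=o(Mt^2)$. Consequently
$$\begin{aligned}|(P-\ell)_{S_0}|^2&=j|y|^2+|c_{S_0}|^2-|\ell_S|^2-2\xi_+\cdot\ell+o(Mt^2)\\&=j|y|^2+|c_{S_0}|^2-2MT+o(Mt^2).\end{aligned}$$
The indices outside $S$ add $MT+o(Mt^2)$. The squared left side of (4) minus its squared right side is therefore $M(X^2-T)+o(Mt^2)$, which is negative. $\square$

### 4.2. Response to a Linear Perturbation

Let $\tilde b\in F$ be determined by $(u_b,\gamma)$, with $|\tilde b|=O_P(t)$. Put
$$Q(\tilde b)=|\tilde b|^2+(a^{-2}-1)(e\cdot\tilde b)^2.$$
The minimizer $x^*$ of $X(x)^2+\tilde b\cdot x$ satisfies $X(x^*)^2=Q/4$ and $e\cdot x^*=-e\cdot\tilde b/(2a^2)$. We call $\Delta$ a *near-minimizer* of an objective if its value is within $o_P(t^2)$ of the minimum.

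**Corollary 1** *Every $\Delta$ with $D_b(\Delta)+\tilde b\cdot\Delta\le t^2$ satisfies*
$$|x|=O_P(t),\qquad |y|=O_P(\beta),\qquad D_b(\Delta)=O_P(t^2).\tag{16}$$
*The minimum of $D_b(\Delta)+\tilde b\cdot\Delta$ is $-Q/4+o_P(t^2)$. Every near-minimizer satisfies*
$$x=x^*+o_P(t),\qquad |\Delta|^3=KQ(\tilde b)+o_P(t^2).\tag{17}$$

**Proof** We may restrict to the event $|\tilde b|\le Ct$. In the region of Proposition 1(i), we have $X^2\le D+o_P(t^2)$ and $T\le4D+o_P(t^2)$. Together with $D\le t^2+CtX$, these give (16) with constants independent of $R$. For large $R$, the sublevel set therefore misses the boundary of the region. Since it is convex and contains zero, it lies inside the region.

Completing the square in (8) gives
$$D+\tilde b\cdot\Delta\ge-Q/4+X(x-x^*)^2+(\sqrt T-\sqrt D)^2-o_P(t^2).$$
By Proposition 1(ii) at $x^*$, the value $-Q/4$ is attained up to $o_P(t^2)$. Both squares are thus $o_P(t^2)$ at a near-minimizer. Hence $D$ and $T$ equal $Q/4+o_P(t^2)$, and (17) follows because $t=o(\beta)$. $\square$

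## 5. ANGLES OF ESTIMATORS

### 5.1. General Norms

Choose a subgradient of $\psi$ measurably and write it as $\theta\psi(u)g(u)$. Then
$$\psi(u+\Delta)/\psi(u)=1+\theta g(u)\cdot\Delta+B_u(\Delta),$$
where the remainder $B_u$ is convex and nonnegative.

Let $\tau$ be deterministic, and suppose that $t=\theta\tau$ satisfies (6). In the following definitions, $e$ is a uniform unit vector in $w^{*\perp}$. The conditions are required for every deterministic sequence $\rho\to1$.

- The norm has *slope $O(\tau)$* if $|g(\rho e)|=O_P(\tau)$.
- It is *regular* if in addition, for every fixed $R$,
$$\sup\{B_{\rho e}(\Delta):\Delta\in\mathrm{span}(e,g(\rho e)),\ |\Delta|\le Rt\}=o_P(t^2).$$

Neither condition involves the training examples.

**Theorem 1** *Let $\hat w^{(1)},\hat w^{(2)}$ be the estimators of two norms with slope $O(\tau)$, and let $\eta$ be their angle.*

*(i) Both errors equal $(1+o_P(1))\theta/\pi$. Their ratio is $1+O_P(\theta\tau)$, and $\eta=O_P(\tau^{2/3}\theta^{5/3})$.*

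*(ii) Suppose that both norms are regular. Suppose also that the Gram matrix of $e$, $g^{(1)}(\rho e)/\tau$ and $g^{(2)}(\rho e)/\tau$ converges in probability to a fixed matrix for every $\rho\to1$, with*
$$e\cdot g^{(1)}/\tau\to0,\qquad |g^{(2)}-g^{(1)}|^2/\tau^2\to L_1,\qquad e\cdot g^{(2)}/\tau\to L_2.$$
*Then, in probability,*
$$\frac{\eta^3}{\tau^2\theta^5}\to K\bigl(L_1+(a^{-2}-1)L_2^2\bigr),\qquad \frac1{\theta\tau}\left(\frac{\mathcal E(\hat w^{(2)})}{\mathcal E(\hat w^{(1)})}-1\right)\to-\frac{L_2}{2a^2}.\tag{18}$$

The norms thus enter only through two numbers. The theorem also applies to a nonsingular input covariance, since whitening changes only the norms and the true parameter. In that case $\eta/\pi$ is the probability that the classifiers disagree.

**Proof** Start from $b=0$ and $u_0=\rho e$. By rotational invariance, $e$ is uniform and independent of $\rho$, so the hypotheses hold at $u_0$. Fix one norm, put $\tilde b=\theta g(u_0)$ and $F=\mathrm{span}(e,\tilde b)$, and write its estimator as $u_0+\hat\Delta$. Then $\hat\Delta$ maximizes
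$$\frac{1-(a/\gamma)D_0(\Delta)}{1+\tilde b\cdot\Delta+B_{u_0}(\Delta)}.\tag{19}$$
Comparison with $\Delta=0$ gives $D_0(\hat\Delta)+(\gamma/a)\tilde b\cdot\hat\Delta\le0$. Hence (16) holds, and
$$|u_0+\hat\Delta|=\rho+e\cdot\hat\Delta+O_P(\beta^2).\tag{20}$$
The error at $u$ is $\arctan(\theta|u|)/\pi$. The angle between the parameters at bounded $u$ and $\bar u$ is $(1+O(\theta^2))\theta|u-\bar u|$. Since $\beta^2=o(t)$, this proves (i).

For (ii), we first replace each norm by its linear part and then compare the two linear problems.

*Linearization.* Let $y^*$ be the shortest minimizer of $y\mapsto D_0(x^*+y)$. By Proposition 1(ii) and Corollary 1, $x^*+y^*$ is a near-minimizer of $D_0(\Delta)+\tilde b\cdot\Delta$, and $|y^*|=O_P(\beta)$. We claim that
$$B_{u_0}(x^*+y^*)=o_P(t^2).\tag{21}$$

Given $u_0$, the direction of $y^*$ is uniform in $F^\perp$ by symmetry; if $y^*=0$, choose it so. We can therefore construct a uniform unit vector $V\perp e$ whose projection onto $F^\perp$ points along $y^*$. Set
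$$\bar e=e\cos(R\beta)+V\sin(R\beta),\qquad \Delta^\circ=\rho(\bar e-e).$$
The pair $(e,\bar e)$ is exchangeable given $\rho$. Thus $\theta g(\rho e)\cdot\Delta^\circ$ and $-\theta g(\rho\bar e)\cdot\Delta^\circ$ have the same law. Both are
$$O_P(t\beta^2+t\beta/\sqrt M)=o_P(t^2),$$
because $k\to\infty$. The subgradient inequality at $\rho\bar e$ gives $\psi(\rho\bar e)\le(1+o_P(t^2))\psi(\rho e)$. Hence $B_{u_0}(\Delta^\circ)=o_P(t^2)$.

The component of $\Delta^\circ$ in $F$ is $o_P(t)$. For large $R$, with probability arbitrarily close to one, we can therefore write
$$x^*+y^*=\lambda\Delta^\circ+(1-\lambda)x,\qquad 0\le\lambda\le\tfrac12,\quad x\in F,\quad |x|=O_P(t).$$
Convexity and regularity prove (21).

Now compare the values of (19) at $\hat\Delta$ and $x^*+y^*$, using $B_{u_0}\ge0$ and (21). This shows that $\hat\Delta$ is a near-minimizer of $D_0(\Delta)+\tilde b\cdot\Delta$. Equations (17) and (20) then give the second limit in (18).

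*Comparison of the linear problems.* The law of the data is unchanged by a rotation that fixes $u_0$ and is chosen as a function of $u_0$. The Gram matrix converges, and fixed vectors are asymptotically orthogonal to $e$. We can therefore choose such a rotation so that the two perturbations become
$$b+o_P(t),\qquad b+b^*+L_2te+o_P(t).$$
Here $b$ and $b^*$ are deterministic vectors of length $O(t)$ in a fixed plane, and $|b^*|^2=(L_1-L_2^2)t^2$. The remainders lie in the span of that plane and $e$. By Corollary 1 with this span as $F$, they can be dropped without affecting near-minimality.

The first linear problem now has the exact solution $u_b$. By (16), $|u_b-u_0|=O_P(\beta)$, so $e_b=u_b/|u_b|$ satisfies $|e_b-e|=O_P(\beta)$.

Replace $e$ by $e_b$ in the second perturbation. Within distance $O_P(\beta)$ of $u_0$, this changes the objective by $O_P(t\beta^2)=o_P(t^2)$. By (16), applied at $u_0$ and at $u_b$, this region contains both estimators and the minimizers before and after the replacement.

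Measured from $u_b$, the two rotated estimators are therefore near-minimizers of
$$D_b(\Delta)\qquad\text{and}\qquad D_b(\Delta)+(b^*+L_2te_b)\cdot\Delta.$$
By (17), the first displacement is $o_P(\beta)$. The cubed length of the second is
$$K\bigl(L_1+(a^{-2}-1)L_2^2\bigr)t^2+o_P(t^2).$$
Multiplication by $\theta^3$ gives the first limit in (18). $\square$

### 5.2. The $p$-Norms

For the $q$-norm with $q<\infty$, $g$ is the projection onto $w^{*\perp}$ of the vector with entries $\mathrm{sgn}(w_i)|w_i|^{q-1}/\|w\|_q^q$. For $q=2$ we have $|g|=O(\theta)$ and $B_u(\Delta)=O(\theta^2|\Delta|^2)$. The Euclidean norm is thus regular, with $g/\tau\to0$, whenever $\theta=o(\tau)$.

*Arbitrary true parameter.* Comparison of the $p$- and $q$-norms with the Euclidean norm gives $|g|\le M^{|1/2-1/p|}$ for all $1\le p\le\infty$. Apply Theorem 1(i), enlarging $\tau$ if (6) requires it. For every $w^*$,
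$$N\gg M^{1+|1/2-1/p|}\quad\Longrightarrow\quad\mathcal E(w_p)=(1+o_P(1))\theta/\pi.\tag{22}$$
The factor in the bound of [4] therefore gives a number of examples per dimension beyond which the norm does not affect the leading learning curve.

*Uniform true parameter, $1<p\le\infty$.* Take $\tau=1$, and put $h_q(\lambda)=\mathrm{sgn}(\lambda)|\lambda|^{q-1}/E|G|^q$. The empirical law of the coordinates of $\sqrt M(w,e,g)$ converges, with all moments, to that of $(G,\bar G,h_q(G)-G)$. Here $\bar G$ is an independent standard normal variable. In particular $e\cdot g\to0$.

For $q\ne2$, the displacements in the definition of regularity move $w$ by $\theta^2$ times a bounded combination of $e$ and $g$. The function $h_q$ has polynomial growth and is continuous almost everywhere under the limiting law. Integrating the derivative of $|\cdot|^q$ coordinatewise therefore leaves a relative remainder $o_P(\theta^2)$, uniformly over these combinations. So the norm is regular.

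For any two such exponents, Theorem 1 gives
$$\angle(w_p,w_{\bar p})^3=\bigl(K\,E(h_q(G)-h_{\bar q}(G))^2+o_P(1)\bigr)\theta^5$$
when $M\ll N\le M^{5/2}/\log^{10}M$. The case $\bar p=2$ is (1).

*Uniform true parameter, $p=1$.* Take $\tau^2=M/(2\log M)$ and $M^{3/2}\ll N\le M^3/\log^{11}M$. The largest $|w_i|$ is asymptotic to $1/\tau$, and its gap to the second largest has order $(M\log M)^{-1/2}$ in probability. This gap is much larger than $\theta t$, so the remainder in the regularity condition vanishes with probability tending to one. Against the Euclidean norm, (18) holds with $L_1=1$ and $L_2=0$.

*Sparse true parameter, $p=\infty$.* Let $w^*$ be a coordinate vector, so that $\psi(u)=1+\theta|u|_1$. Take $\tau=\sqrt M$ and $M^{3/2}\ll N\le M^3/\log^{10}M$. Then $g=(1+o(1))\,\mathrm{sgn}(e)$, and the coordinatewise argument applied to $\sqrt M e$ gives regularity. Against the Euclidean norm, (18) holds with $L_1=1$ and $L_2=\sqrt{2/\pi}$. The relative reduction of the error is $(1.537\ldots+o_P(1))M^{3/2}/N$, which matches the scale in (22).

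## 6. DEPENDENCY OF THE ERROR ON THE NORM

For a uniform true parameter, the first-order difference in (18) vanishes in the examples above. We now find the next term. This concerns one estimator at a time, so the usual Gaussian comparison, as in [6–8], suffices in a narrower range of $N$.

**Theorem 2** *Let $w^*$ be uniform on the sphere. Let the norm be regular, with $|g(\rho e)|/\tau\to1$ in probability and $\theta=o(\tau)$. Let $\Xi$ be the ratio of its maximum to its median on the Euclidean unit sphere. If $\epsilon_0=\Xi\log M/\sqrt M$ is $o(t^4)$, then*
$$\frac{\mathcal E(\hat w)}{\mathcal E(w_2)}=1+\left(\frac{1-a^2}{4a^2}+o_P(1)\right)\tau^2\theta^2.\tag{23}$$

For fixed $q<\infty$, we have $\Xi=O(M^{\max(0,1/2-1/q)})$. Taking $\tau=\tau_p$ for $p\ne2$ gives (2). In that range, (1) and (23) combine into a relation whose constant is independent of $p$:
$$\frac{\mathcal E(w_p)}{\mathcal E(w_2)}-1=(0.357\ldots+o_P(1))\,(\eta/\theta)^3.$$

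**Proof** Normalize the median of the norm to one. For a unit vector $w$ and $0\le\sigma\le4$, let $n(w,\sigma)$ be the minimum of the norm over unit vectors within angle $\arcsin(\theta\sigma)$ of $w$. Let $\bar n(\sigma)$ be its median for uniform $w$.

The function $n$ is $O(\Xi)$-Lipschitz in both arguments. By Lévy's inequality [19], a $\Xi$-Lipschitz function on the sphere deviates from its median by more than $\epsilon$ with probability at most $2\exp(-cM\epsilon^2/\Xi^2)$. The pair $(w^*,\hat H)$ is a uniform orthonormal pair. A net therefore gives, outside a negligible event,
$$n(w,\sigma)=\bar n(\sigma)+O(\epsilon_0)\tag{24}$$
for all $\sigma$ and all unit $w$ in the plane $\mathrm{span}(w^*,\hat H)$.

Evaluate (24) at the direction of $w^*+\theta\hat H$. The tangential gradient of the norm there has length $(1+o_P(1))\tau$, since $\theta=o(\tau)$. The subgradient inequality gives the first estimate below. Regularity with $\Delta=-(t/2)g/|g|$ gives the second:
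$$\bar n(\sigma)\ge1-(1+o(1))t\sigma-O(\epsilon_0),\qquad \bar n(t/2)\le1-t^2/2+o(t^2).\tag{25}$$

For $|u|=\rho\le4$, let $\arcsin(\theta\sigma)$ be the angle between $w^*+\theta u$ and the plane. Then $(\hat H\cdot u)^2=\rho^2-\sigma^2(1+\theta^2\rho^2)$. Near $(\rho,z)=(1,0)$, define $\bar\gamma$ and $U$ by
$$\Lambda(\bar\gamma,\rho)=\rho^2-z(1+\theta^2\rho^2),\qquad U(\rho,z)=\log\frac{\bar\gamma(\rho,z)}{\sqrt{1+\theta^2\rho^2}}.$$
By (3), the derivatives of $\Lambda_0$ at $(a,1)$ are
$$\partial_\gamma\Lambda_0=\frac1a,\quad \partial_\rho\Lambda_0=2,\quad \partial_{\gamma\rho}\Lambda_0=\frac{2(1-a^2)}a,\quad \partial_{\rho\rho}\Lambda_0=2+2a^2.$$
By the implicit function theorem, $U$ converges with all derivatives near $(1,0)$. At that point the limits are
$$U=\log a,\quad U_\rho=0,\quad U_z=-1,\quad U_{\rho\rho}=-2a^2,\quad U_{\rho z}=2(1-a^2).$$
Hence $U(\cdot,z)$ has a nondegenerate maximum at a point $\rho(z)$. As $z\to0$,
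$$\rho(z)=\rho(0)+\Bigl(\frac{1-a^2}{a^2}+o(1)\Bigr)z,\qquad U(\rho(z),z)=U(\rho(0),0)-(1+o(1))z.$$

Let $J^*$ be the maximum of $J(\rho,\sigma)=U(\rho,\sigma^2)-\log\bar n(\sigma)$ on a small fixed neighborhood of $(1,0)$. By (25), the inequality $J\ge J^*-O(\epsilon_0)$ forces $\sigma=t/2+o(t)$. It also forces $\rho=\rho(\sigma^2)+O(\sqrt{\epsilon_0})$. Therefore
$$\rho=\rho(0)+\frac{1-a^2}{4a^2}t^2+o(t^2).\tag{26}$$

We apply Lemma 1, given $s$ and $w^*$, to the convex constraints
$$|u|\le4,\qquad v\ge\gamma\mathbf1-s,\qquad\text{where }\gamma=\exp(J^*-C\epsilon_0)\,\psi(u).\tag{27}$$
If (4) holds for such a pair, then $\gamma\ge a-o(1)$ by (24) and (25). The proof of Lemma 2 gives $(\rho,\sigma)\to(1,0)$. Then (5) and (24) imply $J\ge J^*-O(\epsilon_0)$, and hence (26).

Conversely, let $(\rho_*,\sigma_*)$ maximize $J$. Let $w_0$ be the direction of $w^*+\theta\lambda\hat H$, where $\lambda=(\rho_*^2-\sigma_*^2(1+\theta^2\rho_*^2))^{1/2}$. Choose a vector $w$ attaining $n(w_0,\sigma_*)$ as a function of $w_0$.

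Given $w_0$, the remaining direction of the plane is uniform in $w_0^\perp$. The component of $w$ along it is thus $O(\theta\log M/\sqrt M)$ outside a negligible event. The coordinate $u$ of $w$ consequently satisfies
$$\hat H\cdot u=\lambda+O(\epsilon_0),\qquad \sigma\le\sigma_*,\qquad |u|\le\rho_*+O(\epsilon_0).$$
Since $\Lambda$ increases in $\rho$ and $\|w\|=\bar n(\sigma_*)+O(\epsilon_0)$, this $u$ satisfies the sufficient form of (5) when $C$ in (27) is large.

By the convex part of Lemma 1, the SVM objective reaches $\exp(J^*-C\epsilon_0)$ with probability tending to one. By its first part, every point that reaches this value satisfies (26). For the Euclidean norm we have $n\equiv1$, and the same argument gives $\rho=\rho(0)+o_P(t^2)$. Since $\rho(0)\to1$ and $\mathcal E=\arctan(\theta\rho)/\pi$, (23) follows. $\square$

## 7. CONCLUSIONS

We determined how the choice of norm changes a hard-margin SVM on Gaussian inputs. For a uniform true parameter and a fixed $p>1$ other than $2$, the error has order $M/N$, the disagreement with the Euclidean SVM has order $(M/N)^{5/3}$, and the excess error has order $(M/N)^3$. The last quantity is positive but very small, which accounts in this model for the weak dependence on $p$ reported in [1]. For a sparse parameter, the norm can instead have a first-order effect, which we also computed. Soft margins, non-Gaussian inputs, and the second-order error beyond the range of Theorem 2 are not treated here.
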